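# A tight trade-off between look-back and auxiliary variables in Behavior Trees with resetting memory nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Behavior Tree (BT) can depend on the past through memory nodes, an auxiliary variable, or conditions that read earlier inputs. We determine how much of the last two a BT with memory nodes needs in order to emulate every Finite State Machine (FSM) with $n$ states. If the variable has $m$ values, conditions on the last $\Theta(\lceil n/m\rceil)$ inputs are necessary and sufficient. Below a constant fraction of this length, there is an FSM with two actions that no tree, however large, predicts better in the long run than a constant guess. We use the model of Biggar, Zamani and Shames, which has no Parallel nodes and whose FSMs run to a stable state on each input. We assume that actions always return Running and, for the lower bound, that a preempted memory node is reset.

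## I. Introduction

A robot often has to act on something it can no longer observe. An FSM keeps such information in its current state. A pure BT has no state, so its designer must put the information somewhere else.

Biggar, Zamani and Shames [1] discuss three places to put it. The first is an auxiliary variable: with $n$ values, a BT can emulate any FSM with $n$ states. The second is the memory of control flow nodes and Decorators, which they prove insufficient for some FSMs. The third is a condition that depends on the past. In the extreme, such a condition asks what the FSM would do, which merely hides the FSM in a leaf. They suggest that a more complex dependence on the past makes a tree harder to read, but do not quantify how much dependence is needed.

We answer this question for conditions that read only the last $L$ inputs, and we call $L$ the *look-back*. These conditions need a sensor log and no other state. They cannot hide an FSM: by themselves they cannot even record that an event once occurred.

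Our results concern trees without Parallel nodes whose actions always return Running, and FSMs that run to a stable state on each input.

- **Upper bound.** Every FSM with $n$ states can be emulated using memory nodes, a variable with $m$ values and look-back $28\lceil n/m\rceil$. Taking $m=1$ removes the variable altogether. With a further factor $O(\log^* n)$ in the look-back, the tree has constant depth and polynomially many nodes, counting each condition as one node.
- **Lower bound.** If preempted memory nodes are reset, some FSM with at most $n$ states needs look-back at least $\lceil n/m\rceil/128$, whatever the size of the tree. Two actions suffice for this. For fixed $m$, three inputs already force look-back $\Omega(n)$.
- **The limit.** Under the same reset policy, trees with finite look-back and no variable express exactly the finite-state behaviors whose state eventually stops changing on constant input.

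Under that policy, the case $L=1$ shows that memory nodes can shrink the variable in [1, Lemma IV.3] by at most a constant factor in the worst case. The case $m=1$ shows how far the separation in [1, Theorem IV.5] extends for running actions: it survives look-back proportional to the number of states, and no more.

We review earlier work in Section II and fix the model in Section III. Section IV proves the results, and Section V lists what remains open.

## II. Related Work

The closest work is [1], whose translation from FSMs to BTs is due to Ögren [2]. Serbinowska et al. [3] later showed that BTs with a finite blackboard are finite-state, while unbounded integers make them Turing-complete. Colledanchise and Natale [4] describe how memory nodes and preemption are implemented. We know of no earlier bound, in either direction, on the look-back that BTs need.

The idea that a structured block is limited by its few exits goes back to work such as Kosaraju's [5]. Kozen and Tseng [6] and ten Cate and Kappé [7] prove modern inexpressibility results for programs without variables, whose tests see only the present. Our lower bound counts exits together with the times at which they occur. Its descent through the tree resembles the pursuit arguments used for regular expressions in [8].

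The upper bound borrows two ideas. Buffering a block of input while a state is transferred is familiar from automata networks [9], where counters delimit the blocks. Our conditions have no clock, so we find the block boundaries in the input itself. This follows Krieger's marker lemma [10] and the use of deterministic coin tossing [11] to parse strings [12].

## III. Formalising dependence on the past

### A. The execution model

Let $\Sigma$ and $\mathcal A$ be finite sets of inputs and actions. As in [1], an *action selection mechanism* (ASM) maps each input sequence $x_1\dots x_t$ to an action. We put $x_t=\bot$ for $t\le0$, where $\bot\notin\Sigma$.

The root of a BT is ticked once per step. A Sequence ($\to$) ticks its children from the left until one returns Failure or Running, and returns that value. If all succeed, it succeeds. A Fallback ($?$) is the same with Success and Failure exchanged.

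The *memory nodes* $\to^*$ and $?^*$ resume at the child that last returned Running, and are reset when they succeed or fail. We also allow Negation and the *eternal memory* Decorator. The latter passes on its child's value until the child first succeeds (or, in the dual version, fails). It is then *triggered*, and returns that value forever without ticking the child.

We make two assumptions.

**(A1)** Actions always return Running. A tick therefore reaches at most one Action leaf, which is the selected one.

**(A2)** A memory node that receives no tick during a step is reset. Eternal memory is never reset.

The counterexample in [1] relies on selecting an action while it returns Failure. Assumption (A1) removes this obstacle, leaving only the question of what a tree can remember.

Reset policies vary [4], and preemption is not discussed in [1]. The proof of Theorem IV.5 there does use that all memory nodes are reset once the root fails. This holds under (A2), but need not hold if preempted nodes keep their memory. Our construction works under either policy, while our lower bound uses (A2).

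### B. Variables and look-back

**Definition III.1.** An *$(m,L)$-tree* is a BT built from the nodes above, with a variable $v\in\{1,\dots,m\}$ that starts at 1. At step $t$, a Condition evaluates an arbitrary fixed predicate of $v$ and the *window* $x_{t-L+1}\dots x_t$. An Action leaf may also write a fixed value to $v$. We write $\mathbf{mBT}(m,L)$ for the ASMs of those $(m,L)$-trees that select an action at every step.

Thus $\mathbf{mBT}(1,1)$ is the class $\mathbf{mBT}$ of [1], read under (A1) and (A2).

After a leaf is selected, the memory nodes above it point towards it, and by (A2) all others are reset. The state of the tree is therefore given by its *configuration*: the selected leaf, the value of $v$, and the set of triggered Decorators. A configuration *lies in* a subtree if its leaf does.

When analysing a tree, we may assume that every node has at most two children, since a larger node is equivalent to nested nodes of the same type.

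### C. Finite State Machines

A *Moore machine* has a finite state set $Q$, an initial state $q_0$, one transition per input, and an action $\ell(q)$ for each state. We write $q\cdot y$ for the state reached from $q$ on the word $y$. At step $t$ the machine selects $\ell(q_t)$, where $q_t=q_0\cdot x_1\dots x_t$.

**Definition III.2.** A Moore machine *settles within $s$ steps* if $q\cdot x^{s+1}=q\cdot x^s$ for all $q\in Q$ and $x\in\Sigma$. We write $\mathbf{Settling}$ for the ASMs of machines that settle within some number of steps.

An FSM in [1] follows transitions until the current input triggers no more. It is therefore a Moore machine that settles within one step, and we use *FSM* and $\mathbf{pFSM}$ in this sense.

## IV. Expressiveness

Both bounds come from one observation. When a subtree gives up control, the rest of the tree learns its return value, the value of $v$, and *when* this happened. Look-back makes the last of these informative, because time can be measured from an event that is still in the window.

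### A. How much look-back is necessary?

A step *leaves* a subtree $U$ if the configuration lies in $U$ before the step and outside $U$ after it.

**Lemma IV.1.** Fix a subtree $U$, a window, and a set of triggered Decorators. Steps with this window and this set that leave $U$ and trigger no further Decorator can end in at most $2m$ configurations.

*Proof.* Before the step, the memory nodes above $U$ point towards $U$, and the others outside $U$ are reset. Fix the value of $v$. The tick is then determined until it reaches $U$. If it never reaches $U$, there is one outcome. Otherwise $U$ returns Success or Failure, and each value determines the rest of the tick. ∎

We now define the hard machines. Let $k$ be an odd prime, and choose either

$$\Gamma=\mathbb Z_k,\ h=1\qquad\text{or}\qquad\Gamma=\{0,1\},\ h=\lceil\log_2k\rceil .$$

The FSM $M_{k,\Gamma}$ has inputs $\Gamma\cup\{\#\}$ and the $2k$ states $\mathbb Z_k\times\{\text{ready},\text{busy}\}$. It starts at $(0,\text{ready})$, and its only changes of state are

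$$(z,\text{ready})\xrightarrow{\ b\in\Gamma\ }(2z+b,\text{busy}),\qquad (z,\text{busy})\xrightarrow{\ \#\ }(z,\text{ready}).$$

It selects $A_0$ if $z\in\{0,\dots,(k-1)/2\}$, and $A_1$ otherwise.

**Theorem IV.2.** Assume (A1) and (A2), and let $16m(L+2h-1)\le k$. Run $M_{k,\Gamma}$ and any $(m,L)$-tree on the same independent uniformly random inputs. Almost surely, the limiting fraction of steps on which they select the same action is at most $\frac12+\frac1{2k}$.

This is the fraction achieved by always selecting $A_0$.

*Proof.* Replacing the tree $T$ by $?(\to(T,A_0),A_0)$, we may assume that it always selects an action.

Let $e$ denote the configuration together with the last $L$ inputs. The machine is busy exactly when the last input is in $\Gamma$. An input $x$ therefore sends $(e,z)$ to $(e\cdot x,\pi_{e,x}(z))$, where $\pi_{e,x}$ is a permutation of $\mathbb Z_k$.

The pairs $(e,z)$ form a finite Markov chain, which almost surely enters a closed communicating class $R$. The set of triggered Decorators is constant on $R$. Let $E$ be the projection of $R$ to its first coordinate, and put

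$$P(e)=\{z:(e,z)\in R\}\qquad(e\in E).$$

We have $\pi_{e,x}(P(e))\subseteq P(e\cdot x)$. Since $E$ is strongly connected, all the sets $P(e)$ have the same size, and

$$P(e\cdot x)=\pi_{e,x}(P(e)).\tag{1}$$

Let $\sigma$ be the stationary distribution on $E$. By (1), the weights $\sigma(e)/|P(e)|$ are stationary on $R$. If $P(e)=\mathbb Z_k$, then under these weights $z$ is uniform and independent of the tree's action. The ergodic theorem then gives the result. So suppose instead that the sets $P(e)$ are proper subsets of $\mathbb Z_k$.

*Rounds.* For $a\in\{0,\dots,k-1\}$, let *round $a$* be the word

$$b_1\,\#\,b_2\,\#\cdots\#\,b_h\,\#^L ,$$

where $b_1=a$ if $\Gamma=\mathbb Z_k$, and $b_1\dots b_h$ is the binary expansion of $a$ otherwise. It has length $\tau=L+2h-1$. From a ready state, it sends $z$ to $2^hz+a$.

Let $C$ be the set of configurations $c$ with $(c,\#^L)\in E$, and write $\varphi(c)=P(c,\#^L)$. The set $C$ is nonempty and closed under rounds. If $c_a$ is the configuration reached from $c$ by round $a$, then (1) gives

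$$\varphi(c_a)=2^h\varphi(c)+a.\tag{2}$$

Thus $a$ and $\varphi(c_a)$ determine $\varphi(c)$. Also, for fixed $c$, the $k$ sets $\varphi(c_a)$ are distinct: as $k$ is prime, no nonzero translation fixes a proper nonempty subset of $\mathbb Z_k$.

*Counting exits.* For a subtree $U$, let $F_U$ consist of the pairs $(\varphi(c),a)$ such that $c\in C$ lies in $U$ and some step of round $a$ from $c$ leaves $U$.

Fix $a$. There are $\tau$ choices for the first step that leaves $U$, and each determines the window. By Lemma IV.1, each gives at most $2m$ configurations, from which the rest of the round is determined. Hence $c_a$, and so $\varphi(c)$, has at most $2m\tau$ possible values. It follows that $|F_U|\le2m\tau k$.

Call a set $Y$ *bad for $U$* if $(Y,a)\in F_U$ for at least $k/2$ values of $a$. At most $4m\tau$ sets are bad for $U$. Call $U$ *safe* if some $c\in C$ lies in $U$ and $\varphi(c)$ is not bad for $U$.

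*Descent.* The whole tree is safe, since no step leaves it. Suppose $U$ is safe, with witness $c$. More than $k/2\ge8m\tau$ of the configurations $c_a$ lie in $U$, and they have distinct values of $\varphi$. If $U$ has children, at most $8m\tau$ sets are bad for one or other of them. So some $c_a$ in $U$ has a value that is bad for no child, and the child containing $c_a$ is safe.

Repeating this gives a safe leaf. More than $k/2>m$ distinct configurations of $C$ lie in that leaf. But they can differ only in the value of $v$, a contradiction. ∎

With three inputs and no variable, the look-back must exceed $k/16-2\lceil\log_2k\rceil$. A window of logarithmic length already takes more values than the machine has states, so counting states alone would not give this bound.

### B. Finding a clock in the input

To send a state by timing, two subtrees must agree on a moment from which to count. We choose such moments using only the nearby inputs.

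Fix $r\ge2$ and an infinite input sequence. Put $u_t=x_{t-3r+1}\dots x_t$, and let $N=(|\Sigma|+1)^{3r}$ bound the number of such words. A position $t$ is *periodic* if $u_t$ has a period of at most $r$, and *aperiodic* otherwise. A *break* is an aperiodic position whose predecessor is periodic. All positions $t\le0$ are periodic, and position 1 is a break.

If $t$ is aperiodic and $0<|t-t'|\le r$, then

$$u_t\ne u_{t'},\tag{3}$$

since equality would give $u_t$ the period $|t-t'|$.

**Lemma IV.3.** If $t<t'\le t+r$ are periodic, then $u_t$ and $u_{t'}$ have the same least period $p$, and $x_{t-3r+1}\dots x_{t'}$ has period $p$. In particular, every position between $t$ and $t'$ is periodic.

*Proof.* Let the least periods be $p$ and $p'$. The two words overlap in at least $2r\ge p+p'$ letters. By the theorem of Fine and Wilf [13], a word of length at least $p+p'$ with periods $p$ and $p'$ has period $g=\gcd(p,p')$. The overlap contains a full period of each word, so both words have period $g$. Hence $p=g=p'$, and this period extends across the overlap. ∎

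**Lemma IV.4.** There is a rule that decides from $u_{t-D},\dots,u_{t+D}$ alone whether $t$ is a *marker*, such that:

- **(M1)** every break is a marker;
- **(M2)** if $\mu$ is a marker, then $\mu,\dots,\mu+r-1$ are aperiodic and include no other marker;
- **(M3)** any $G$ consecutive aperiodic positions include a marker.

We can take either (a) $D=r$ and $G=2rN+1$, or (b) $D=O(r\log^*N)$ and $G=8r+1$.

*Proof.* Call $t$ *deep* if all of $t-r,\dots,t+r$ are aperiodic. The markers will be the breaks together with a set $S$ of deep positions that are pairwise at least $r$ apart.

Any such choice satisfies (M1) and (M2). The positions $\mu,\dots,\mu+r-1$ are aperiodic by definition if $\mu$ is deep, and by Lemma IV.3 if $\mu$ is a break. So none of them after $\mu$ is a break. None after $\mu$ is in $S$ either: if $\mu\in S$ this is the spacing of $S$, and if $\mu$ is a break they are all within $r$ of the periodic position $\mu-1$.

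(a) Order the words lexicographically. Let $S$ contain each deep $t$ with $u_t>u_{t'}$ whenever $0<|t-t'|\le r$. These positions are more than $r$ apart.

Given $2rN+1$ consecutive aperiodic positions, start at the middle one. Repeatedly move by at most $r$ to a position with a larger word. There are at most $N-1$ moves, so every position visited is deep. By (3), the last one belongs to $S$.

(b) We use the result of Cole and Vishkin [11] in the following form. On directed paths properly coloured with $N$ colours, a maximal independent set can be selected by a rule that inspects only the vertices within $O(\log^*N)$ edges of each vertex.

Let $S_0$ be the set of deep positions and let $j=\lceil\log_2r\rceil$. For $0\le i<j$, join two positions of $S_i$ if their distance is less than $\min(2^{i+1},r)$. Inductively the positions of $S_i$ are at least $2^i$ apart, so this graph consists of paths. By (3), the words $u_t$ colour it properly. Let $S_{i+1}$ be the selected independent set, and take $S=S_j$.

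The positions of $S$ are at least $r$ apart. Membership depends only on words within distance $r+\sum_{i<j}O(2^i\log^*N)=O(r\log^*N)$. By maximality, every deep position is within $\sum_{i<j}2^{i+1}<4r$ of $S$. Applying this to the middle of $8r+1$ aperiodic positions gives (M3). ∎

Periodic input has no markers, so there the tree will count repetitions. For a periodic position $t$ with least period $p$, put $y_t=x_{t-p+1}\dots x_t$. Call $t$ a *beat* if $y_t$ is the lexicographically least of its rotations. These rotations are distinct because $p$ is least. By Lemma IV.3, the beats in an interval of periodic positions occur exactly every $p$ positions and share the same word $y_t$.

By (M1)–(M3), the stretch from a marker $\mu$ up to the next marker consists of between $r$ and $G$ aperiodic positions, followed by an interval of periodic positions. That interval may be empty or infinite. In particular,

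$$\text{the first marker or beat after }\mu\text{ lies in }[\mu+r,\ \mu+G+r].\tag{4}$$

### C. How much look-back is sufficient?

**Theorem IV.5.** Assume (A1). Let $n\ge2$, $1\le m\le n$ and $K=\lceil n/m\rceil$. Let $M$ be a Moore machine with $n$ states that settles within $6K+6$ steps, for example an FSM. Then the ASM of $M$ is realised by

- **(a)** an $(m,28K)$-tree, and
- **(b)** an $(m,O(K\log^*n))$-tree of constant depth with $O(n^6)$ nodes.

The constants are absolute. Neither tree uses Decorators or ever preempts a memory node, so (A2) is not needed.

*Proof.* Put $r=2K+2$, and use the corresponding part of Lemma IV.4. Fix an injective code

$$q\mapsto(\iota(q),\nu(q))\in\{1,\dots,K\}\times\{1,\dots,m\}.$$

After each marker $\mu$, the running subtree will write $\nu(q_\mu)$ to $v$ and fail at a time that encodes $\iota(q_\mu)$. A subtree dedicated to the state $q_\mu$ then takes over.

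**What the conditions see.** At step $t+D$, we say that the tree is at *position* $t$. Put $W=2r$ in case (a) and $W=G+2r$ in case (b), and take

$$L=W+2D+3r.$$

The window then shows the markers, beats and words $u_s$ at all positions $s\in[t-W,t]$, as well as all later inputs up to $x_{t+D}$.

The *handover* of a marker $\mu$ is the interval $[\mu,\mu+2K]$. By (M2), handovers are disjoint and contain no beats. The position $\mu+2K+1=\mu+r-1$ lies in no handover and is not a beat.

**Building blocks.** A *hold* is a subtree without memory nodes that succeeds, fails, or selects an action and writes a value, according to any prescribed function of the window and $v$. It can be built as a Fallback of one Condition and at most $nm$ Condition–Action Sequences. In situations not specified below, a hold fails.

A hold's *anchor* is a position $\alpha\in[t-W,t]$ and a state claimed to be $q_\alpha$, both computed from the window and $v$. A correct anchor determines all of $q_\alpha,\dots,q_{t+D}$. We say that the hold *runs* when it selects the resulting action $\ell(q_{t+D})$. If $t$ is in the handover of a marker $\mu\ge\alpha$, running also writes $\nu(q_\mu)$.

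A hold is *ordinary* if, during the handover of $\mu$, it fails at position $\mu+2\iota(q_\mu)-1$ and runs at the other positions. Outside handovers, an ordinary hold runs or succeeds as specified below.

A *switch* has the form

$$?^*\big(\to^*(C_1,U_1),\ \to^*(C_2,U_2),\ \dots\big),$$

where the Conditions $C_i$ are mutually exclusive and false during handovers. When started with $C_i$ true, it stays with $U_i$. If $U_i$ later fails during a handover, all later Conditions fail, and so does the switch.

Finally, a subtree *serves from* a position $t$ outside the handovers if it behaves as follows when started there with its memory nodes reset. Let $\mu$ be the next marker. The subtree selects the correct actions up to position $\mu+2\iota(q_\mu)-2$, where it writes $\nu(q_\mu)$, and it fails at the following position. If there is no next marker, it selects the correct actions forever.

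**Serving from a beat.** Let $b\ge1$ be a beat, with $q_b=q$ and $y_b=y$. Since $M$ has $n$ states, there is a least $c\in\{1,\dots,n\}$ with $q\cdot y^{n+c}=q\cdot y^n$.

Define ordinary holds $\mathrm{On}_j$ and $\mathrm{Off}_j$, both anchored at the latest beat $b'$ with the state $q\cdot y_{b'}^{\,j}$. Outside handovers, $\mathrm{On}_j$ runs at beats and succeeds elsewhere, while $\mathrm{Off}_j$ does the opposite. Put

$$
\begin{aligned}
Z&=\ \to^*(\mathrm{Off}_n,\mathrm{On}_{n+1},\mathrm{Off}_{n+1},\dots,\mathrm{On}_{n+c-1},\mathrm{Off}_{n+c-1}),\\
\mathrm{Count}(q,c)&=\ \to^*\big(\mathrm{On}_0,\mathrm{Off}_0,\dots,\mathrm{Off}_{n-1},\mathrm{On}_n,\ \to(Z,\mathrm{On}_n)\big).
\end{aligned}
$$

For $c=1$, the only child of $Z$ is $\mathrm{Off}_n$.

*Claim:* $\mathrm{Count}(q,c)$ serves from $b$.

By (M1), all positions from $b$ until the next marker are periodic. If $|y|=1$, they are all beats, and $\mathrm{On}_0$ remains active. Its anchor is correct because $u_b=y^{3r}$ and $M$ settles within $3r$ steps.

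If $|y|\ge2$, no two beats are adjacent, so the index of the active hold increases by exactly one at each beat. When it would reach $n+c$, the node $Z$ succeeds and the final copy of $\mathrm{On}_n$ runs. At the next position $Z$ restarts with $\mathrm{Off}_n$. The anchors remain correct by the choice of $c$.

In both cases, the hold ticked at the next marker is ordinary. It remains active, with its anchor less than $2r$ positions back, until it fails at the required position. That Failure passes up through the Sequences, proving the claim.

**Serving after a marker.** For each $q$ we build a subtree $R_q$ that serves from $\mu+r-1$ whenever $\mu$ is a marker with $q_\mu=q$.

In case (b), let $R_q=\ \to^*(H,X)$. The ordinary hold $H$ is anchored, with state $q$, at the latest marker whose handover has ended. Outside handovers, it succeeds at a beat and runs otherwise. The switch $X$ uses the same anchor to compute the state at that beat, and chooses the appropriate $\mathrm{Count}$ subtree. If a marker comes before any beat, $H$ performs the handover itself. By (4), the anchor stays within $G+2r=W$ positions.

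In case (a), the marker may leave the window, so we unroll the machine. For each word $u$, state $q$ and $d\ge1$, we build a subtree $V_d(u,q)$. It is to serve from any position $s$ such that

- $u_s=u$ and $q_s=q$;
- $s$ is neither a beat nor in a handover;
- a marker or beat occurs in $[s+1,s+d]$.

Let $V_d(u,q)=\ \to^*(H,X)$, with $H$ an ordinary hold. Outside handovers, $H$ runs with anchor $(t,q)$ if $u_t=u$, and succeeds otherwise. During the handover of $\mu$, its anchor is $(\mu-1,q)$. The switch $X$ computes $q'=q\cdot x_t$. It chooses the appropriate $\mathrm{Count}(q',c)$ if $t$ is a beat, and $V_{d-1}(u_t,q')$ otherwise. The latter branches are omitted when $d=1$.

The hold $H$ runs correctly at $s$. If $s+1$ is a marker, $H$ performs the handover. Otherwise $H$ succeeds at $s+1$, since $u_{s+1}=u_s$ would make $u_s$ constant and $s$ a beat. The subtree chosen by $X$ then serves from $s+1$, by the claim or by induction on $d$.

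Now let $R_q$ be the switch that computes $q_t$ from the state $q$ at the latest marker and chooses $V_{G+1}(u_t,q_t)$. By (4), it serves from $\mu+r-1$.

**The whole tree.** Take

$$T=\ ?(\mathrm{Start},\mathrm{Hub},\mathrm{Bridge}),\qquad \mathrm{Hub}=\ ?^*\big(\to^*(C_q,\mathrm{In}_q,R_q):q\in Q\big),$$

with the following components.

- The Condition $C_q$ holds exactly when $t-2\iota(q)$ is a marker and $v=\nu(q)$.
- The hold $\mathrm{In}_q$ is anchored at the latest marker with state $q$. It runs during handovers and succeeds elsewhere.
- The hold $\mathrm{Bridge}$ runs at each position $\mu+2j-1$ of a handover, anchored at $\mu$ with the state whose code is $(j,v)$.
- The hold $\mathrm{Start}$ selects the correct action and writes $\nu(q_1)$ while $t\le2\iota(q_1)$, and fails afterwards. This is possible because $D+2K<L$, so throughout this period the window contains $\bot$ and the whole input so far.

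We show by induction over the markers $\mu$ that the tree reaches position $\mu+2\iota(q_\mu)$ without error, with $v=\nu(q_\mu)$ and all memory nodes reset. For the first marker, $\mu=1$, this is ensured by $\mathrm{Start}$.

At that position, $C_q$ holds only for $q=q_\mu$. The hold $\mathrm{In}_q$ runs to the end of the handover, and $R_q$ serves from $\mu+r-1$. If there is a next marker $\mu'$, then $R_q$ fails at $\mu'+2\iota(q_{\mu'})-1$. This offset from $\mu'$ is odd, so every later Condition of $\mathrm{Hub}$ is false, and $\mathrm{Hub}$ fails and is reset. In the same tick, $\mathrm{Bridge}$ recovers $q_{\mu'}$ from the offset and $v$, and runs correctly. The next position satisfies the induction hypothesis for $\mu'$.

No memory node is preempted. The only nodes without memory that lie above one are the root and the nodes $\to(Z,\mathrm{On}_n)$. At the root, $\mathrm{Start}$ always fails once $\mathrm{Hub}$ has been ticked, and in the other case $Z$ is the first child.

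**Look-back and size.** In case (a), $L=7r\le28K$. In case (b), first identify inputs that induce the same map on $Q$. Then $|\Sigma|\le n^n$, so $\log^*N=O(\log^*n)$ and $L=O(K\log^*n)$. Each of the $n$ subtrees $R_q$ contains at most $n^2$ $\mathrm{Count}$ subtrees. Each of these has $O(n)$ holds of size $O(nm)$. The total is $O(n^6)$, and the depth is constant. ∎

These trees illustrate the tension between expressiveness and readability discussed in [1]. For $m=1$ they write nothing, and no condition knows anything beyond the recent inputs. Yet they carry the entire state of the machine in the timing of their Failures. Forbidding variables therefore does not prevent a design from passing state in a way that is hard to see.

### D. The resulting hierarchy

Without a variable, the settling hypothesis cannot be dropped.

**Theorem IV.6.** Under (A1) and (A2), $\bigcup_{L\ge1}\mathbf{mBT}(1,L)=\mathbf{Settling}$.

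*Proof.* A machine with $n$ states that settles does so within $n$ steps. Theorem IV.5 with $m=1$ therefore gives one inclusion.

Conversely, a $(1,L)$-tree is a Moore machine whose state is its configuration and window. On constant input, the window eventually becomes constant and no further Decorator is triggered. We show that from then on, any subtree ticked at every step eventually has a constant return value and constant memory. We use induction on the subtree, the case of a leaf being immediate.

If the subtree ever succeeds or fails, all its memory nodes are reset. If it succeeds or fails again from this reset state, it does so identically forever. If it instead reaches an Action, every later tick reaches the same leaf. Indeed, the only change is that memory nodes on the path skip children that had already let the tick pass.

Suppose then that the subtree always returns Running. If its root has one child, apply induction. If its root is a memory node, the active child changes at most once, and we apply induction to the final active child. Otherwise the first child is ticked at every step and becomes constant. After that, the second child is either never ticked or is ticked at every step and becomes constant too.

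There are finitely many states and inputs, so the machine settles within a uniform number of steps. ∎

Let $\lambda(n,m)$ be the least $L\ge1$ such that every FSM with at most $n$ states, over any finite sets of inputs and actions, has its ASM in $\mathbf{mBT}(m,L)$. The three theorems combine as follows.

**Corollary IV.7.** Under (A1) and (A2), for all $n,m\ge1$,

$$\frac1{128}\left\lceil\frac nm\right\rceil\ \le\ \lambda(n,m)\ \le\ 28\left\lceil\frac nm\right\rceil .$$

Moreover, for any fixed $\Sigma$ and $\mathcal A$ with $|\Sigma|\ge3$ and $|\mathcal A|\ge2$, the chain

$$\mathbf{mBT}(1,1)\subseteq\mathbf{mBT}(1,2)\subseteq\mathbf{mBT}(1,3)\subseteq\cdots$$

has infinitely many strict inclusions. Its union contains $\mathbf{pFSM}$, but none of its members does.

*Proof.* The upper bound is Theorem IV.5, using only $n$ values of the variable if $m>n$. A machine with one state needs only an Action leaf.

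The lower bound is trivial for $n<8$. Otherwise, Bertrand's postulate gives an odd prime $k$ with $n/4<k\le n/2$. By Theorem IV.2, an $(m,L)$-tree that emulates $M_{k,\mathbb Z_k}$ has

$$32mL\ge16m(L+1)>k>n/4 .$$

Hence the integer $128L$ is at least $\lceil n/m\rceil$.

For each $L$, the machine $M_{k,\{0,1\}}$ with $k$ large lies outside $\mathbf{mBT}(1,L)$, where any extra inputs are treated as $\#$. Theorem IV.6 gives the remaining statements. ∎

## V. Conclusions and Future Work

For BTs with running actions and resetting memory nodes, look-back and an auxiliary variable are interchangeable resources. Emulating all FSMs with $n$ states requires the product $mL$ to be of order $n$, and that is also enough.

Two questions remain. Our lower bound does not cover memory nodes that keep their state when preempted, and such trees may need much less look-back. We also do not know whether the factor $\log^*n$ is necessary for trees of polynomial size.
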